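# A Square-Root Law for Private Spanning Trees: Prim, Kruskal and the Exponential Mechanism on the Same Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** PAMST, Private Kruskal and the Exponential mechanism over all spanning trees are three ways of releasing an almost minimum spanning tree when edge weights are private. They have been compared through worst-case bounds and experiments. This paper asks how different they can be on one and the same input. We prove that, on every weighted graph, if one of them puts an expected fraction $f$ of its edges in a given set, then each of the others puts a fraction at most $14\sqrt f$ there. The exponent $1/2$ is optimal. We also prove that any of them, run with budget $(1+\eta)\epsilon$, has expected error at most that of any other at budget $\epsilon$, plus $9|V|^2/(\eta\epsilon)$. This is tight up to the constant. In probabilistic terms, the first result compares first-passage percolation trees, random minimum spanning trees and weighted uniform spanning trees on an arbitrary network.

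**Keywords:** Differential Privacy · Minimum Spanning Tree · First-Passage Percolation · Effective Resistance

## 1 Introduction

In traffic and migration data the network is usually known, and what must be protected is the contribution of individuals to its edge weights. Sealfon [18] formalized differential privacy [3] for this situation. Pinot, Yger, Gouy-Pailler and Atif [16] observed that one traveller may affect many edges, and therefore measured closeness of weights in the $\ell_\infty$ metric. Their algorithm, PAMST, is Prim's algorithm with each minimum replaced by a call to the Exponential mechanism [11]. The same replacement in Kruskal's algorithm gives Private Kruskal [12,16]. A third option is a single call to the Exponential mechanism over all spanning trees.

Worst-case errors are now well understood. Hladík and Tětek [5] showed that the third option is nearly optimal for each topology, the error being maximized over the weights. Pagh *et al.* [14] showed that Private Kruskal is nearly optimal in the worst case under approximate privacy. Imola *et al.* [6] obtained tight lower bounds for the $\ell_1$ metric.

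These results do not compare the mechanisms on the graph that an analyst actually holds. Yet the practical case for PAMST in [16] rests on such a comparison: on one migration graph, it produces nearly the same clustering as Private Kruskal. Prim's and Kruskal's algorithms return the same tree without noise. *How much of this agreement survives the noise, on an arbitrary input?*

**Contributions:** Our main result, Theorem 2, shows that the three mechanisms use every set of edges in comparable proportions, up to a square root. All three are governed by one quantity defined through minimum cuts, and the constants depend neither on the graph nor on the weights. Theorem 4 shows that their privacy/accuracy trade-offs agree on every input, up to an additive term that is a factor $\log|V|$ below the worst-case error. Theorems 3 and 5 show that both statements are sharp. As an application, the three mechanisms recover almost all of a minimum spanning tree on exactly the same inputs, although this is false for exact recovery.

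## 2 Background on private spanning trees

Let $\mathcal G=(V,E)$ be a public connected graph and $w:E\to\mathbb R$ a private weight function. We write $n=|V|\ge2$, $m=|E|$ and $r=n-1$.

**Definition 1 ([3,16]).** *A mechanism $\mathcal A$ is $\epsilon$-differentially private if $\mathbb P[\mathcal A(w)\in Z]\le \exp(\epsilon)\,\mathbb P[\mathcal A(w')\in Z]$ for all sets $Z$ and all $w,w'$ with $\|w-w'\|_\infty\le1$.*

**Definition 2.** *Given $\beta>0$, the conductance of an edge is $c_e=\exp(-\beta w(e))$.*

- *PAMST, denoted $\mathsf P$, starts from a uniformly random root $o$. It repeatedly adds an edge leaving the current tree, chosen with probability proportional to $c_e$.*
- *Private Kruskal, denoted $\mathsf K$, starts from the empty forest. It repeatedly adds an edge joining two components, chosen with probability proportional to $c_e$.*
- *The global mechanism $\mathsf{EX}$ returns a spanning tree $T$ with probability proportional to $\prod_{e\in T}c_e$.*

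Between close inputs, each greedy choice changes in probability by a factor at most $\exp(2\beta)$, and the weight of each tree changes by at most $r$. All three mechanisms are therefore $\epsilon$-differentially private for
$$\beta=\epsilon/(2r).$$
We use this common calibration throughout. The calibration in [16] is smaller by a factor 2, which only rescales $\epsilon$.

The law of $\mathsf{EX}$ is described by electrical network theory. Let $R(u,v)$ be the effective resistance for the conductances $c$.

**Theorem 1 (see [10, Chapters 2 and 4]).** *On a connected multigraph, $R$ is a metric, and it does not increase when vertices are identified. The tree $T$ returned by $\mathsf{EX}$ satisfies $\mathbb P[e\in T]=c_eR(u,v)$ for each edge $e=uv$, and $\mathbb P[F\subseteq T]\le\prod_{e\in F}\mathbb P[e\in T]$ for each $F\subseteq E$.*

## 3 Comparing mechanisms on a fixed input

### 3.1 Notations

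For a mechanism $A\in\{\mathsf P,\mathsf K,\mathsf{EX}\}$, let $x_A(e)$ be the probability that $e$ is released. Functions on edges are extended to sets by summation. Thus
$$f_A(F)=x_A(F)/r$$
is the expected fraction of the released edges that lie in $F$. The expected error is $\Delta_A(\epsilon)=\sum_ex_A(e)w(e)-w(T^*)$, where $T^*$ is a minimum spanning tree for $w$.

The capacity of a cut is its total conductance. Let $\lambda_e$ be the smallest capacity of a cut separating the ends of $e$, and put
$$\mu(e)=c_e/\lambda_e .$$

In the lemmas, the root of PAMST is fixed and arbitrary. Averaging over the root preserves their conclusions.

### 3.2 Motivating example

*Example 1.* Consider a ring of $n$ towns. One road $e$ has conductance $1/r$ and the other $r$ roads have conductance 1, so that $T^*$ omits $e$. As shown in the proof of Theorem 3, Private Kruskal releases $e$ with probability $O(\ln n/n)$. For PAMST this probability tends to $\exp(-1)$, and for $\mathsf{EX}$ it equals $1/2$.

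Hence neither the edge probabilities nor the errors agree up to a constant factor. However, it takes a long ring to produce a disagreement on a single edge. Theorem 2 shows that large disagreements are always confined to a small part of the tree.

### 3.3 A common description

Give each edge an independent exponential length $X_e$ of rate $c_e$. Almost surely, distinct paths have distinct lengths. Let $D$ be the shortest-path metric and $t_v=D(o,v)$. Let $b(u,v)$ be the minimum, over paths from $u$ to $v$, of the longest edge of the path.

**Lemma 1 ([17,14]).** *The shortest-path tree from $o$ has the law of PAMST. The minimum spanning tree $M$ for $X$ has the law of Private Kruskal.*

*Proof.* Grow a ball around $o$ at unit speed. When it has reached the vertex set $S$, the untravelled parts of the edges leaving $S$ are independent exponentials with their original rates. The next edge is therefore chosen proportionally to $c_e$, after a time whose mean is the inverse of the capacity of the cut defined by $S$. For $M$, scan the edges by increasing length and apply the same argument to the edges between components. ∎

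In particular, Dijkstra's algorithm samples PAMST in $O(m+n\log n)$ arithmetic operations. Now define three metrics on $V$:
$$d_{\mathsf P}(u,v)=\mathbb E|t_u-t_v|,\qquad d_{\mathsf K}(u,v)=\mathbb E\,b(u,v),\qquad d_{\mathsf{EX}}(u,v)=R(u,v).$$
For $e=uv$ we write $d_A(e)=d_A(u,v)$.

**Lemma 2.** *For each mechanism, $x_A(e)=c_ed_A(e)$. Consequently $\sum_ec_ed_A(e)=r$.*

*Proof.* For $\mathsf{EX}$ this is Theorem 1. For $\mathsf P$, let $t^-$ denote distances from $o$ in $\mathcal G-e$, and put $g_e=|t^-_u-t^-_v|$, with $g_e=\infty$ for a bridge. If $t^-_u\le t^-_v$, then $t_u=t_u^-$ and $t_v=\min(t_v^-,t_u+X_e)$. So $e$ is released exactly when $X_e<g_e$, and $|t_u-t_v|=\min(X_e,g_e)$. Since $g_e$ is independent of $X_e$,
$$\mathbb P[X_e<g_e]=c_e\,\mathbb E\min(X_e,g_e).$$
For $\mathsf K$, the same argument applies with $g_e$ replaced by the value of $b(u,v)$ in $\mathcal G-e$. ∎

The lemma holds equally on multigraphs. From now on, $g_e$ denotes the quantity defined for PAMST.

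For an edge $e$ of the shortest-path tree $T$, we write $e=uv$ with $u$ the parent of $v$. Let $V_e$ consist of $v$ and its descendants. The *margin* of $e$ is
$$Y_e=\min\{X_e,\ (g_e-X_e)/2\}.$$

**Lemma 3.** *Let $s\ge0$.*

1. *Conditionally on all other lengths, $\mathbb P[e\in T,\ Y_e\le s]\le3sc_e$.*
2. *If $e=uv\in T$ and $Y_e>s$, then every vertex $z$ with $D(v,z)\le s$ lies in $V_e$.*

*Proof.* The first event confines $X_e$ to $[0,s]\cup[g_e-2s,g_e)$, and the density of $X_e$ is at most $c_e$.

For the second claim, the shortest path from $v$ to $z$ avoids $e$, because $X_e>s$. If the shortest path from $o$ to $z$ also avoided $e$, we would have $t_v^-\le t_z+s\le t_v+2s$. But $t_v^--t_v=g_e-X_e>2s$. ∎

## 4 Agreement of the three mechanisms

### 4.1 Bounds on the released edges

We first bound each edge probability from below. This is standard for $\mathsf K$ and $\mathsf{EX}$. For PAMST we use an argument in the style of the isolation lemma [13].

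**Lemma 4.** *For every edge, $x_{\mathsf K}(e)\ge\mu(e)$, $x_{\mathsf{EX}}(e)\ge\mu(e)$ and $x_{\mathsf P}(e)\ge\mu(e)/4$.*

*Proof.* Let $C$ be a cut of capacity $\lambda_e$ separating the ends $u,v$ of $e$. We have $b(u,v)\ge\min_{h\in C}X_h$, whose mean is $1/\lambda_e$. Identifying each side of $C$ to a point gives $R(u,v)\ge1/\lambda_e$. Lemma 2 yields the first two claims.

For PAMST, the tree path from $u$ to $v$ contains some $h\in C$. This edge lies on exactly one of the shortest paths from $o$ to $u$ and from $o$ to $v$.

Fix $h\in C$ and all lengths other than $X_h$. For $z\in\{u,v\}$, write $t_z=\min(L_z,L'_z+X_h)$. The two terms, possibly infinite, come from paths avoiding and using $h$. The shortest path to $z$ uses $h$ exactly when $X_h<\theta_z:=L_z-L'_z$.

By symmetry, suppose $\theta_v\le\theta_u$. Then $h$ lies on exactly one of the two paths only when $\theta_v<X_h<\theta_u$, and in that range $t_u-t_v=L'_u+X_h-L_v$. Requiring also $|t_u-t_v|\le s$ confines $X_h$ to an interval of length $2s$, which has probability at most $2sc_h$.

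Summing over $h\in C$ gives $\mathbb P[|t_u-t_v|\le s]\le2s\lambda_e$. Hence
$$d_{\mathsf P}(e)\ge\int_0^{1/(2\lambda_e)}(1-2s\lambda_e)\,ds=\frac1{4\lambda_e}.\qquad∎$$

Example 1 rules out a matching upper bound edge by edge. Instead, we charge the excess to a small set of vertices. For $\mathsf K$ and $\mathsf{EX}$, this set is found by packing balls and measuring their volume, as in region growing [8].

**Lemma 5.** *For $A\in\{\mathsf K,\mathsf{EX}\}$ and every $F\subseteq E$, one has $x_A(F)\le4\sqrt{r\mu(F)}$.*

*Proof.* Write $d=d_A$ and fix $\alpha>0$. Call an edge *long* if $d(e)\ge\alpha/\lambda_e$. For each vertex $v$ incident to a long edge, let $\rho_v$ be the minimum of $\alpha/\lambda_e$ over such edges. Scan these vertices by nondecreasing $\rho_v$, and put $v$ in a set $N$ unless an earlier member of $N$ is at distance less than $2\rho_v$. Distinct $z,z'\in N$ then satisfy $d(z,z')\ge\rho_z+\rho_{z'}$.

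*The set $N$ is small.* For $z\in N$, let $\varphi_z(a)=\max\{0,\rho_z-d(z,a)\}$. Each level set $\{\varphi_z>s\}$ with $0\le s<\rho_z$ separates the ends of the long edge that defines $\rho_z$. Its cut thus has capacity at least $\alpha/\rho_z$. Integrating over $s$,
$$\sum_{uv\in E}c_{uv}|\varphi_z(u)-\varphi_z(v)|\ge\alpha.$$
We also have $\sum_{z\in N}|\varphi_z(u)-\varphi_z(v)|\le d(u,v)$. Indeed, the functions $\varphi_z$ are 1-Lipschitz with disjoint supports. If $u$ and $v$ lie in the supports of different functions $\varphi_z$ and $\varphi_{z'}$, the sum equals $\rho_z+\rho_{z'}-d(z,u)-d(z',v)\le d(u,v)$. Otherwise it has at most one nonzero term. By Lemma 2, it follows that $\alpha|N|\le r$.

*Identifying $N$.* Merge $N$ into one vertex, and let $d'$ and $x'$ be the metric and edge probabilities of $A$ on the resulting multigraph. Then $d'\le d$, by Theorem 1 for $\mathsf{EX}$ and by the definition of $b$ for $\mathsf K$. So $x'(e)\le x_A(e)$ for all $e$. These differences add up to at most $|N|$, which gives $x_A(F)\le x'(F)+|N|$.

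A long edge $uv$ satisfies $d'(u,v)\le d(u,N)+d(v,N)\le4\alpha/\lambda_e$. Any other edge satisfies $d'(e)\le\alpha/\lambda_e$. Therefore
$$x_A(F)\le4\alpha\mu(F)+r/\alpha,$$
and optimizing over $\alpha$ finishes the proof. ∎

This proof does not apply to PAMST, since merging vertices can increase edge probabilities in a shortest-path tree. We leave the graph unchanged and use random landmarks, a device familiar from distance oracles [20].

**Lemma 6.** *For every $F\subseteq E$, one has $x_{\mathsf P}(F)\le7\sqrt{r\mu(F)}$.*

*Proof.* Let $N$ contain each vertex with probability $p\in(0,1]$, independently of the other vertices and of $X$. For an edge $e=uv$ that is not a bridge, let $D^-$ be the shortest-path metric of $\mathcal G-e$, and put
$$\rho_e=\max\{D^-(u,N\cup\{v\}),\ D^-(v,N\cup\{u\})\}.$$
This variable does not depend on $X_e$. Call $e$ *anchored* if it is not a bridge, belongs to $T$, and has $Y_e>\rho_e$.

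*Edges that are not anchored.* Grow a ball from $u$ in $\mathcal G-e$. Until it reaches $v$, its boundary has capacity at least $\lambda_e-c_e$. Each step thus takes conditional expected time at most $1/(\lambda_e-c_e)$. The first $j$ vertices of the ball all miss $N$ with probability $(1-p)^j$. Summing over $j\ge1$, and doing the same from $v$,
$$\mathbb E\rho_e\le\frac{2(1-p)}{p(\lambda_e-c_e)}.$$
Let $q_e$ be the probability that $e$ is in $T$ and is not anchored. Lemma 3(1) gives $(\lambda_e-c_e)q_e\le6(1-p)c_e/p$. Adding $c_eq_e\le c_e$, we obtain
$$q_e\le6\mu(e)/p. \tag{1}$$
This also holds for bridges, for which $\mu(e)=1$.

*Anchored edges.* Let $e=uv$ be anchored, with $u$ the parent. Since $D^-(u,v)\ge g_e>\rho_e$, there are landmarks $a_e,z_e\in N$ with $D(u,a_e)\le\rho_e$ and $D(v,z_e)\le\rho_e$. By Lemma 3(2), $z_e\in V_e$. On the other hand $a_e\notin V_e$, because $t_{a_e}\le t_u+\rho_e<t_u+X_e=t_v$.

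We claim that the nonempty sets $N\cap V_e$ are distinct for distinct anchored edges. Suppose $e=uv$ and $e'=u'v'$ give the same set. Then one edge lies below the other, say $u'\in V_e$. Since $z_e\in V_{e'}$, we have $t_{v'}\le t_{z_e}\le t_v+\rho_e$. Consequently
$$D(v,a_{e'})\le(t_{u'}-t_v)+\rho_{e'}<t_{v'}-t_v\le\rho_e .$$
Lemma 3(2) puts $a_{e'}$ in $V_e$. As $a_{e'}\in N\setminus V_{e'}$, this is a contradiction.

These sets are thus distinct nonempty subsets of $N\setminus\{o\}$, any two of which are nested or disjoint. Such a family has at most $2|N\setminus\{o\}|$ members. Together with (1),
$$x_{\mathsf P}(F)\le6\mu(F)/p+2pr.$$
If $0<\mu(F)\le r/3$, take $p=\sqrt{3\mu(F)/r}$, which gives $4\sqrt3\sqrt{r\mu(F)}$. If $\mu(F)>r/3$, the claim follows from $x_{\mathsf P}(F)\le r$. ∎

Lemmas 4, 5 and 6 together give the main result.

**Theorem 2 (Square-root law).** *For every connected weighted graph, every $\epsilon>0$, every $F\subseteq E$ and every $A\in\{\mathsf P,\mathsf K,\mathsf{EX}\}$,*
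$$\tfrac14\,\mu(F)\le x_A(F)\le7\sqrt{r\,\mu(F)}.$$
*In particular, any two of these mechanisms satisfy*
$$f_A(F)\le14\sqrt{f_B(F)}.$$

*Remark 1.* Taking $F=\{e:x_A(e)>s\,x_B(e)\}$ gives $f_A(F)\le196/s$. Trivially, the set $\{e:x_B(e)>s\,x_A(e)\}$ has $f_A\le1/s$. So all but an expected fraction $O(1/s)$ of the edges released by $A$ have probabilities under $A$ and $B$ within a factor $s$ of each other.

**Theorem 3.** *Let $B\in\{\mathsf K,\mathsf{EX}\}$ and $A\ne B$. No inequality $f_A(F)\le Cf_B(F)^\theta$ with constants $C$ and $\theta>1/2$ holds on all inputs.*

*Proof.* For $B=\mathsf K$, take Example 1 with $F=\{e\}$. The trees containing $e$ and the one tree omitting it have equal total mass, so $x_{\mathsf{EX}}(e)=1/2$. The maximum of $r$ unit exponentials has mean at most $1+\ln r$, so $x_{\mathsf K}(e)\le(1+\ln r)/r$.

If the root is at position $j\in\{0,\dots,r\}$ on the path $\mathcal G-e$, then $g_e$ differs from $|2j-r|$ by at most $\sqrt r$ in mean. Hence
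$$x_{\mathsf P}(e)=\mathbb E[1-\exp(-g_e/r)]\longrightarrow\int_0^1(1-\exp(-z))\,dz=\exp(-1).$$
Thus $f_A(F)=\Theta(1/r)$, while $f_{\mathsf K}(F)=O(\ln r/r^2)$.

For $B=\mathsf{EX}$, join $u$ to $v$ by a direct edge and by $k=2^{\ell-1}$ internally disjoint paths of $\ell\ge2$ edges. Give all edges conductance 1. Glue two copies of this graph at $u$, and let $F$ consist of the two direct edges. Then $r=\Theta(k\ell)$ and $R(u,v)\le\ell/k$, so $f_{\mathsf{EX}}(F)=O(1/k^2)$.

Whatever the root, PAMST enters at least one copy through $u$. With probability at least $1-k2^{-\ell}=1/2$, each of the $k$ paths in that copy has an edge longer than $1/2$. If the direct edge is also shorter than $1/2$, it belongs to both trees of Lemma 1. Hence $f_A(F)=\Omega(1/(k\ln k))$ for $A\in\{\mathsf P,\mathsf K\}$. ∎

### 4.2 Bounds on the accuracy/privacy trade-off

To compare errors in weight, we show that the three mechanisms nearly solve the same concave program. For $y$ in the convex hull of the indicator vectors of spanning trees, put
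$$H(y)=\sum_ey_e\ln\frac1{y_e},\qquad \Phi(y)=\sum_ey_e\ln\frac{c_e}{y_e}=H(y)-\beta\langle w,y\rangle .$$
Let $\Phi^*$ be the maximum of $\Phi$. For $\mathsf{EX}$, the next lemma is known from entropy methods for counting bases [1]; we include a short proof.

**Lemma 7.** *Let $\gamma_{\mathsf K}=\gamma_{\mathsf{EX}}=1$ and $\gamma_{\mathsf P}=2+\ln3$. Then $\Phi(x_A)\ge\Phi^*-\gamma_Ar$.*

*Proof.* For every $y$, we have $\sum_ey_e\ln(x_A(e)/y_e)\le\sum_e(x_A(e)-y_e)=0$. By Lemma 2, this says $\Phi(y)\le-\sum_ey_e\ln d_A(e)$. Hence
$$\Phi^*\le-\min_{T'}\sum_{e\in T'}\ln d_A(e), \tag{2}$$
where $T'$ ranges over spanning trees.

*The global mechanism.* Let $Z=\sum_{T'}\prod_{e\in T'}c_e$. The last part of Theorem 1 gives $\prod_{e\in T'}d_{\mathsf{EX}}(e)\ge1/Z$, so $\Phi^*\le\ln Z$ by (2). The Shannon entropy of the released tree is $\ln Z+\beta\langle w,x_{\mathsf{EX}}\rangle$. By subadditivity over edges and the inequality $-(1-x)\ln(1-x)\le x$, this entropy is at most $H(x_{\mathsf{EX}})+r$. Thus $\ln Z\le\Phi(x_{\mathsf{EX}})+r$.

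*Private Kruskal.* Put $\psi=\mathbb E\sum_{h\in M}\ln X_h$. If the edges of length at most $s$ form $j$ components, then $M$ has exactly $j-1$ edges longer than $s$. Any spanning tree $T'$ has at least $j-1$ edges $uv$ with $b(u,v)>s$. So $\sum_{uv\in T'}\ln b(u,v)\ge\sum_{h\in M}\ln X_h$. By (2) and Jensen's inequality,
$$\Phi^*\le-\psi. \tag{3}$$

Suppose that an event $\mathcal E$ of probability $x>0$ and a variable $Y$ satisfy $\mathbb P[\mathcal E,\,Y\le s]\le\kappa s$ for all $s\ge0$. Given $\mathcal E$, the variable $Y$ then stochastically dominates a uniform variable on $[0,x/\kappa]$. Therefore
$$\mathbb E[\mathbf 1_{\mathcal E}\ln Y]\ge x\ln(x/\kappa)-x. \tag{4}$$
Apply this with $\mathcal E=\{e\in M\}$, $Y=X_e$ and $\kappa=c_e$, and sum over $e$. We get $\psi\ge-\Phi(x_{\mathsf K})-r$, which with (3) proves the claim.

*PAMST.* By Lemma 3(1), inequality (4) applies to the margins with $\kappa=3c_e$. It gives
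$$\mathbb E\sum_{e\in T}\ln Y_e\ge-\Phi(x_{\mathsf P})-(1+\ln3)r. \tag{5}$$
We bound the same sum from above for fixed lengths. Let $s>0$. Root $M$ at $o$, and let $\ell(z)$ be the distance from $o$ to $z$ along $M$. Draw $U$ uniformly from $[0,s)$. Select $o$, and select each other vertex $z$ for which $(\ell(\mathrm{parent}(z)),\ell(z)]$ meets $U+s\mathbb Z$. Every vertex is then within distance $s$ of a selected vertex. For some value of $U$, at most $\sum_{h\in M}\min(1,X_h/s)$ vertices other than $o$ are selected, since this is their expected number.

Each edge $e=uv\in T$ with $Y_e>s$ has a selected vertex $z$ with $D(v,z)\le s$. By Lemma 3(2), $z\in V_e$, so $z\neq o$. Two such edges cannot share $z$. Otherwise one of them, say $e'=u'v'$, would lie below the other, and then $t_z\ge t_{v'}\ge t_v+X_{e'}>t_v+s$. Hence
$$\#\{e\in T:Y_e>s\}-\#\{h\in M:X_h>s\}\le\sum_{h\in M}\frac{X_h}{s}\mathbf 1[X_h\le s].$$
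Integrate against $ds/s$ over $(0,\infty)$. Both trees have $r$ edges, so the result is
$$\sum_{e\in T}\ln Y_e-\sum_{h\in M}\ln X_h\le r.$$
Taking expectations and using (3) and (5) proves the claim. It extends to a random root because $\Phi$ is concave. ∎

**Theorem 4.** *For every connected weighted graph, all $\epsilon,\eta>0$ and any two distinct mechanisms $A,B\in\{\mathsf P,\mathsf K,\mathsf{EX}\}$,*
$$\Delta_A\big((1+\eta)\epsilon\big)\le\Delta_B(\epsilon)+\frac{9r^2}{\eta\epsilon}.$$

*Proof.* Let $x$ be the vector of edge probabilities of $B$ at $\beta$, and $y$ that of $A$ at $(1+\eta)\beta$. Lemma 7 at these two values gives
$$H(x)-\beta\langle w,x\rangle\ge H(y)-\beta\langle w,y\rangle-\gamma_Br,$$
$$H(y)-(1+\eta)\beta\langle w,y\rangle\ge H(x)-(1+\eta)\beta\langle w,x\rangle-\gamma_Ar.$$
Adding them, $\eta\beta\langle w,y-x\rangle\le(3+\ln3)r$. Substitute $\beta=\epsilon/(2r)$. ∎

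*Remark 2.* We have $\Phi^*\ge-\beta w(T^*)$, and $H\le r\ln(m/r)$ by Jensen's inequality. Lemma 7 therefore gives
$$\Delta_{\mathsf P}(\epsilon)\le\frac{2r^2}{\epsilon}\Big(\ln\frac mr+3.1\Big).$$
On sparse graphs, such as planar road networks, this removes the logarithm from the bound $8r^2\ln r/\epsilon$ of [16].

**Theorem 5.** *Let $q\ge100$ and $k\ge10$ be integers, $\epsilon>0$ and $\eta=1/(10\ln q)$. There is a weighted graph with $r=kq$ on which*
$$\Delta_{\mathsf{EX}}\big((1+\eta)\epsilon\big)\ge\Delta_{\mathsf P}(\epsilon)+\frac{r^2}{60\,\eta\epsilon}.$$

*Proof.* Glue $k$ copies of $K_{q+1}$ at a hub. Edges at the hub have weight 0. The other edges, called heavy, have weight $(\ln q)/\beta$, where $\beta=\epsilon/(2r)$.

Consider a copy that PAMST enters through the hub, with $i$ of its other vertices reached. Its next edge is heavy with probability $i/(q+i)$. The copy thus contributes at most $(1-\ln2)q<0.31q$ heavy edges in expectation. At most one copy is not entered through the hub, so the expected total is at most $0.38r$.

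At parameter $(1+\eta)\beta$, heavy edges have conductance $\theta/q$ with $\theta=\exp(-0.1)$. By the matrix-tree theorem, the trees of one copy have total mass $(1+\theta)^{q-1}$. Differentiating its logarithm in $\ln\theta$ shows that $\mathsf{EX}$ uses $(q-1)\theta/(1+\theta)\ge0.47q$ heavy edges per copy in expectation.

The errors therefore differ by at least $0.09\,r(\ln q)/\beta=0.018\,r^2/(\eta\epsilon)$. ∎

At equal budgets the same computation applies with $\theta=1$. For $k=10$ it gives a difference of order $n^2\log n/\epsilon$. The slack $\eta$ in Theorem 4 is thus necessary.

### 4.3 Comparison with the State of the Art

Table 1 summarizes the guarantees for the $\ell_\infty$ metric. The worst-case bounds imply only that the errors of the mechanisms on a given input differ by $O(n^2\log n/\epsilon)$, and they do not say which edges are released. Theorem 4 transfers any input-specific bound on the expected error of $\mathsf{EX}$ to both greedy mechanisms.

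**Table 1.** Scope of the available guarantees.

| Source | Mechanism | Guarantee | Scope |
|---|---|---|---|
| [16] | $\mathsf P$ | error $O(n^2\log n/\epsilon)$ | worst graph and weights |
| [14] | $\mathsf K$ | error $\tilde O(n^{3/2})$, approximate privacy | worst graph and weights |
| [5] | $\mathsf{EX}$, calibrated to the topology | optimal up to $O(\log n)$ | each graph, worst weights |
| Theorem 2 | any pair | $f_A\le14\sqrt{f_B}$ | each graph and weight function |
| Theorem 4 | any pair | excess error $O(n^2/(\eta\epsilon))$ | each graph and weight function |

The closest work outside privacy concerns the three random trees themselves. Lyons, Pemantle and Peres [9] bound the expected passage time between two vertices from below by their effective resistance. Edge probabilities of PAMST depend instead on differences of passage times from a third vertex. Fung *et al.* [4] use $\mu(e)$ for graph sparsification and note that, edge by edge, it can be polynomially smaller than $c_eR(u,v)$. Lemma 5 gives a converse over sets of edges, which Example 1 shows to be tight.

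Random minimum spanning trees and uniform spanning trees are compared in [2,19], and edge overlaps for weighted spanning trees are studied in [7]. We know of no earlier two-sided comparison of these edge probabilities on all networks with absolute constants.

## 5 Application to Clustering

Tree-based clustering depends on which edges are released, so Theorem 2 applies to it directly.

**Corollary 1.** *Consider any sequence of weighted graphs with $n\to\infty$, with arbitrary budgets and edge sets $F$. For each of the three mechanisms, $|T\cap F|/n\to0$ in probability if and only if $\mu(F)=o(n)$.*

*Proof.* The ratio is bounded, so it tends to zero in probability exactly when its mean does. Apply Theorem 2. ∎

**Recovering the tree:** Take $F=E\setminus T^*$. If one mechanism recovers all but $o(n)$ edges of $T^*$, so do the other two, at the same budget. Whether this happens is decided by minimum cuts alone. By Example 1, the analogous statement for exact recovery is false.

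**Respecting clusters:** Take for $F$ the edges between $k$ given clusters. The least number of subtrees into which $T$ can be cut without mixing clusters is $|T\cap F|+1$. It is therefore $o(n)$ for all three mechanisms or for none. This complements the sufficient conditions for exact cluster recovery by PAMST in [15].

The criterion is easy to check. Suppose that every cut of the subgraph induced by any cluster has capacity at least $\kappa>0$. A cut of $\mathcal G$ either splits a cluster or is a cut of the multigraph obtained by contracting the clusters. So each $e\in F$ has $1/\lambda_e\le1/\kappa+1/\bar\lambda_e$, where $\bar\lambda$ refers to that multigraph. Lemma 4 for $\mathsf{EX}$, applied there, gives $\sum_{e\in F}c_e/\bar\lambda_e\le k-1$. Hence
$$\mu(F)\le k-1+c(F)/\kappa.$$

For instance, consider a complete graph whose clusters all have size $\Omega(n)$. Suppose that every weight between clusters exceeds every weight within clusters by at least $g$. Then $\mu(F)=O(1+n\exp(-\beta g))$, so the condition $\epsilon g/n\to\infty$ suffices for all three mechanisms.

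## 6 Conclusion

The agreement between Prim's and Kruskal's algorithms survives private selection in a precise form, and it extends to the global Exponential mechanism. On every input, the three mechanisms use each set of edges in the same proportion up to a square root. Their privacy/accuracy trade-offs also agree, up to a factor $1+\eta$ in the budget and an additive term $O(n^2/(\eta\epsilon))$.

Two questions remain open. Theorem 3 settles the exponent for four of the six ordered pairs, and we do not know the best exponent when PAMST is on the right-hand side. We also do not know whether the law extends to a private version of Borůvka's algorithm, the natural choice for distributed computation.
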